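# ON THE CONVERGENCE OF QUASI-NEWTONIAN OPERATORS BUILT FROM ROTATING DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In 1979 Frey and Turi [1], starting from a method of Bass [2], proposed a quasi-Newtonian method for functionals on a separable Hilbert space. Each cycle measures the change of the gradient along some rotating directions, which sweep repeatedly through a basis, and along the step itself, where the measurement is free. All these directions are made conjugate and enter one *joint* update. Theorem 4 of [1], argued there only in outline, asserts that the resulting operators $B_k$ tend to the Newtonian operator, the inverse Hessian at the minimizer.

We ask whether the free measurement is harmless. In infinite dimensions it is not: the step can carry an error away from the sweep for ever. For functionals with Lipschitz Hessian and runs starting near a nondegenerate minimizer, we prove the following.

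- No prescribed order of sweeping an orthonormal basis guarantees convergence in norm to the Newtonian operator, even for $f(x)=\frac12x^Tx$.
- Consider sweeps with one advancing and one returning direction, as in [1], a compact initial error, and uniformly independent directions in each cycle. Strong convergence is then guaranteed if and only if every basis vector returns with bounded gaps. The rule of [1] fails this test, and its operators need not have even a weak limit.
- If the step and the rotating directions enter two successive updates, and the initial error is Hilbert–Schmidt, then the step is harmless. A simple sweep then gives convergence in norm.

The closest results known to us are finite dimensional. Ge and Powell [3] proved that the ordinary DFP and BFGS matrices converge locally, though possibly to a wrong limit. Theorem 3 below extends this to Hilbert space for Hilbert–Schmidt initial errors. Extra directions are used in [4], [5], [6], and joint updates in [7]. In Hilbert space, the role of compactness for superlinear convergence of the iterates is known from Griewank [8].

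Our counterexamples turn a vector at little loss by many projections, as do those of Paszkiewicz [9] and of Kopecká and Müller [10]. The new difficulty is that the method itself has to generate the projections.

Chapters 2 and 3 describe the methods, Chapter 4 treats convergence, and Chapter 5 divergence. Chapter 6 transfers the results to the block BFGS update.

## 2. Conjugation and projections

Let $e_1,e_2,\dots$ be an orthonormal basis of a real Hilbert space with scalar product $x^Ty$. Let $f$ have gradient $g$ and a minimizer $x^*$. We assume that $f''$ is Lipschitz near $x^*$ and that $A=f''(x^*)$ is positive definite with bounded inverse. The iteration is

$$x_{k+1}=x_k+s_k,\qquad s_k=-B_kg(x_k). \tag{1}$$

Take independent directions $d_1,\dots,d_N$ with gradient differences $y_i=g(x_k+d_i)-g(x_k)$, and put $Y=(y_1,\dots,y_N)$. Formulas (7), (8), (11) and (13) of [1], with $y_i$ in place of $Ad_i$, update a symmetric positive definite operator $B$ as follows:

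$$(a_i,\tilde y_i)=(d_i,y_i)-\sum_{j<i}\frac{a_j^Ty_i}{a_j^T\tilde y_j}\,(a_j,\tilde y_j), \tag{2}$$

$$B^+=\sum_i\frac{a_ia_i^T}{a_i^T\tilde y_i}+B-BY(Y^TBY)^{-1}Y^TB. \tag{3}$$

For $N=1$ this is the DFP update.

From now on we use the scalar product $\langle x,y\rangle=x^TAy$ and its norm $|x|$. Orthogonality, adjoints, the operator norm $\|\cdot\|$ and the Hilbert–Schmidt norm $\|\cdot\|_2$ refer to it. We write $u\otimes v$ for the operator $x\mapsto\langle v,x\rangle u$. The *error* of $B$ is the self-adjoint operator

$$E=(BA)^{-1}-I,\qquad\text{so that}\qquad B-A^{-1}=-(I+E)^{-1}EA^{-1}.$$

The following description is standard for block updates (compare [7]).

*Theorem 1.* Let $Q$ be the projection onto the orthogonal complement of $d_1,\dots,d_N$. If $y_i=Ad_i$ for all $i$, then $E^+=QEQ$.

If $\|E\|\le\frac12$ and $|A^{-1}y_i-d_i|\le\varepsilon|d_i|$ with $\varepsilon$ small enough, then $\|E^+-QEQ\|_2\le C\varepsilon$. The constants depend only on $A$, $N$ and a positive lower bound for the Gram matrix of the $d_i/|d_i|$.

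*Proof.* Put $P=I-Q$ and $M=BA$. With exact data the $a_i$ are orthogonal, and (3) reads

$$B^+A=P+\big[M-MP(PMP)^{-1}PM\big],$$

the inverse being taken on the range of $P$. The bracket is a Schur complement. It vanishes on the range of $P$, and on the range of $Q$ it is the inverse of $QM^{-1}Q$. Hence $(B^+A)^{-1}=P+Q(I+E)Q$.

Formula (3) is unchanged when a pair $(d_i,y_i)$ is rescaled, so let $|d_i|=1$. With exact data the denominators and $Y^TBY$ are bounded below. Perturbing the $y_i$ therefore changes $B^+$, and hence its inverse, by an operator of norm $O(\varepsilon)$ and rank at most $4N$, q.e.d.

## 3. Schedules, and two ways of using the step

A *schedule* is a prescribed sequence of index sets $\mathcal I_0,\mathcal I_1,\dots$ of bounded size. The vectors $e_i$ with $i\in\mathcal I_k$ are *probed* in cycle $k$. Let $D_k$ be their span and $R_k$ the projection onto it. A schedule is *complete* if every index occurs. A cycle is *fresh* if some index occurs in it for the first time.

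A *two-pointer* schedule has $\mathcal I_k=\{i(k),k+2\}$ with $1\le i(k)\le k+1$. It is complete, and all its cycles are fresh. We shall use three examples.

- The *dyadic* schedule of [1] is the two-pointer schedule with $k+2=2^n+i(k)$, $1\le i(k)\le2^n$. Its $n$th sweep probes each of $e_1,\dots,e_{2^{n+1}}$ once.
- The *ruler* schedule is the two-pointer schedule in which $2^{i(k)-1}$ is the largest power of 2 dividing $k+1$ (compare [11]). Index $i$ returns every $2^i$ cycles.
- The *triangular* schedule probes one index per cycle, in the order $1;\ 1,2;\ 1,2,3;\dots$ (compare [12]).

The rotating directions are $h_ke_i$, $i\in\mathcal I_k$, with $0<h_k=O(|x_k-x^*|)$. The *joint* method, that of [1], applies (3) once, to $s_k$ and the rotating directions together. The *split* method applies (3) first to $s_k$ alone and then to the rotating directions. Both need the same number of gradients.

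Let $P_k$ be the projection onto $s_k$, and let

$$\gamma_k=|R_ks_k|/|s_k|$$

be the cosine of the angle between the step and the probes. For the joint method let $Q_k$ be the projection onto $(\mathbb Rs_k+D_k)^\perp$. For the split method put $Q_k=(I-R_k)(I-P_k)$. The effect of the probes alone is described by

$$U_{k,n}=(I-R_{k-1})\cdots(I-R_n).$$

We consider only runs with $s_k\ne0$ for all $k$. A run is *local* if $\|E_0\|\le\frac18$, if $x_0$ is close enough to $x^*$ for the argument below, and, for the joint method, if all $\gamma_k\le\frac12$.

With $r_k=A^{-1}g(x_k)$ we have, near $x^*$,

$$r_k=-(I+E_k)s_k,\qquad r_{k+1}=-E_ks_k+\omega_k,\qquad|\omega_k|\le C|r_k||s_k|. \tag{4}$$

While $\|E_k\|\le\frac14$ and $r_k$ is small, (4) gives $|r_{k+1}|\le\frac12|r_k|$, and Theorem 1 gives $\|E_{k+1}\|\le\|E_k\|+C|r_k|$. By induction, as in [13], every local run satisfies $\|E_k\|\le\frac14$, $\sum|r_k|<\infty$ and

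$$E_{k+1}=Q_kE_kQ_k^*+\Delta_k,\qquad\sum_k\|\Delta_k\|_2<\infty. \tag{5}$$

## 4. Local convergence

*Theorem 2.* In a local joint run with compact $E_0$, the iterates converge Q-superlinearly. If every index returns with bounded gaps (the bound may depend on the index), then $B_k\to A^{-1}$ strongly.

*Proof.* Put $W_{k,n}=Q_{k-1}\cdots Q_n$. For every $v$,

$$|(I-Q_k)W_{k,n}v|^2=|W_{k,n}v|^2-|W_{k+1,n}v|^2\to0.$$

Since $E_n$ is compact, $\|(I-Q_k)W_{k,n}E_n\|\to0$. By (5), $E_k$ differs from $W_{k,n}E_nW_{k,n}^*$ by at most $\sum_{j\ge n}\|\Delta_j\|$. As $n$ is arbitrary, $\|(I-Q_k)E_k\|\to0$.

In particular $|E_ks_k|/|s_k|\to0$, which by (4) gives superlinear convergence. Also $\|E_{k+1}-E_k\|\to0$. Whenever $i\in\mathcal I_k$ we have $E_{k+1}e_i=\Delta_ke_i$. Bounded gaps therefore give $E_ke_i\to0$ for every $i$, q.e.d.

The next theorem shows when the step drops out of the recursion altogether. The underlying idea, that the steps have summable components along the persistent part of the error, goes back to [3]. Using powers of $E_k$ makes the argument independent of the dimension and allows for the probes.

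*Theorem 3.* Let $E_0$ be Hilbert–Schmidt. Consider a local run which is either split, or joint with $\sum\gamma_k^2<\infty$. Then

$$E_{k+1}^3=(I-R_k)E_k^3(I-R_k)+\Gamma_k,\qquad\sum_k\|\Gamma_k\|<\infty. \tag{6}$$

Consequently:

(a) If $U_{k,n}\to0$ strongly for each $n$, then $B_k\to A^{-1}$ in norm. This holds for the triangular schedule and every $A$. It also holds for $A=I$ whenever every index occurs infinitely often.

(b) For the dyadic schedule, $B_k\to A^{-1}$ strongly.

(c) Without rotating directions, that is, for the ordinary DFP method, $B_k$ converges in norm.

*Proof.* For a projection $P$ and a self-adjoint Hilbert–Schmidt operator $E$ with $\|E\|\le1$, put $E'=(I-P)E(I-P)$. Then

$$\|E'\|_2^2\le\|E\|_2^2-\|EP\|^2,\qquad\|E'^3-(I-P)E^3(I-P)\|\le3\|EP\|^2. \tag{7}$$

The first inequality follows from Pythagoras' theorem. In the second, the difference equals $(I-P)(EPEPE-EPE^2-E^2PE)(I-P)$. Note also that $\|E_k\|_2$ is bounded, by (5).

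First, we reduce the joint case to the split one. By (5) and (7), $\|(I-Q_k)E_k\|$ is square summable. Let $\nu_k$ be the unit vector along $(I-R_k)s_k$. Then $Q_k=I-R_k-\nu_k\otimes\nu_k$, and

$$Q_k-(I-R_k)(I-P_k)=\nu_k\otimes\Big(\sqrt{1-\gamma_k^2}\,\frac{s_k}{|s_k|}-\nu_k\Big).$$

The vector in parentheses has length $\gamma_k$ and lies in the range of $I-Q_k$. Replacing $Q_k$ in (5) by $(I-R_k)(I-P_k)$ thus changes $\Delta_k$ by at most $2\gamma_k\|(I-Q_k)E_k\|$ in the Hilbert–Schmidt norm. This is summable, so we may assume that (5) has the split form.

Second, put

$$E_k'=(I-P_k)E_k(I-P_k),\qquad\alpha_k=\|E_kP_k\|,\qquad\beta_k=\|E_k'R_k\|.$$

By (5) and (7), $\alpha_k$ and $\beta_k$ are square summable. So is $\delta_k=\|E_{k+1}-E_k\|\le2\alpha_k+2\beta_k+\|\Delta_k\|$. The two identities in (4) give

$$|E_{k+1}r_{k+1}|\le2\alpha_{k+1}|r_{k+1}|,\qquad|r_{k+1}|\le(\alpha_k+C|r_k|)|s_k|.$$

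Since $E_k^2s_k=E_k\omega_k-E_kr_{k+1}$, it follows that

$$\|E_k^2P_k\|\le C|r_k|+(2\alpha_{k+1}+\delta_k)(\alpha_k+C|r_k|).$$

The right side is summable. By (7),

$$\|E_k'^3-E_k^3\|\le3\alpha_k^2+2\|E_k^2P_k\|,\qquad\|E_{k+1}^3-(I-R_k)E_k'^3(I-R_k)\|\le3\beta_k^2+\|\Delta_k\|.$$

This proves (6), and hence

$$\lim_{n\to\infty}\ \sup_{k\ge n}\|E_k^3-U_{k,n}E_n^3U_{k,n}^*\|=0. \tag{8}$$

Third, we draw the consequences. Since $E_n^3$ is compact, (8) gives the first statement of (a). The case $A=I$ is immediate.

For the other schedules put $v_k=U_{k,n}v$. Within one sweep the vectors $R_jv_j$ involve disjoint sets of basis vectors. By the equivalence of the two scalar products, times $k<l$ of the same sweep (its end included) therefore satisfy

$$|v_k-v_l|^2\le C\sum_{k\le j<l}|R_jv_j|^2=C(|v_k|^2-|v_l|^2). \tag{9}$$

For the triangular schedule it suffices to take $v$ with finitely many nonzero coordinates. For large $m$, the vector $v_k$ entering the $m$th sweep lies in the span of $e_1,\dots,e_m$. Let $\ell$ be the decrease of its squared norm in that sweep. Each $e_i$, $i\le m$, is orthogonal to the current vector just after being probed, so (9) gives $\langle v_k,e_i\rangle^2\le C\ell$. Hence $|v_k|^2\le C'm\ell$. The sweep thus multiplies $|v_k|^2$ by at most $1-1/(C'm)$, and $v_k\to0$. (Sharper estimates for one sweep are given in [14].)

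For the dyadic schedule the right side of (9) tends to zero, and each $e_i$ is probed in every late sweep. Hence $U_{k,n}\to0$ weakly. By compactness $E_n^3U_{k,n}^*x\to0$, and by (8) $E_k^3x\to0$, for every $x$. Now $|E_kx|^3\le|E_k^3x||x|^2$ gives (b).

In case (c), (6) shows that $E_k^3$ converges in norm. So does $E_k$, since the cube root is a uniform limit of polynomials on $[-1,1]$, q.e.d.

## 5. Divergence under the joint update

We say that something occurs *for arbitrarily good starts* if it occurs with $x_0$ as close to $x^*$ as we please, and with a compact $E_0$ whose singular values lie below any prescribed positive sequence.

*Theorem 4.* Take any complete schedule and numbers $0<t_k\le\frac12$ such that $\sum t_k^2$, taken over the fresh cycles, diverges. Let $f(x)=\frac12x^Tx$. For arbitrarily good starts there is a joint run with all $\gamma_k\le t_k$ and

$$\liminf_k\|B_k-I\|>0.$$

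*Theorem 5.* Take a two-pointer schedule in which some index $i$ is absent from arbitrarily long stretches of cycles. Let $0<t\le\frac12$ and $0<\theta<1$. For a suitable $j$, put

$$A=I+\theta(e_ie_j^T+e_je_i^T),\qquad f(x)=\tfrac12x^TAx.$$

For arbitrarily good starts there is a joint run with all $\gamma_k\le t$ in which $B_k$ has no weak limit.

In both examples every step also minimizes $f$ along its line, so an exact line search changes nothing.

*Proof of Theorems 4 and 5.* We prescribe the steps first and find $E_0$ afterwards. In both cases $f(x)=\frac12|x|^2$. By (1) and Theorem 1, a sequence $x_k$ with steps $s_k\notin D_k$ is the run belonging to $E_0$ precisely when

$$W_kE_0W_k^*s_k=-x_{k+1}\quad\text{for all }k,\qquad W_k=Q_{k-1}\cdots Q_0. \tag{10}$$

Then $E_k=W_kE_0W_k^*$.

*First, we assign roles to basis vectors.* In Theorem 4 put $J=\{0\}$. In Theorem 5 choose $k$ with $k+2>i$ and $i(k)\ne i$, put $j=k+2$, and let $J$ be the span of $e_i,e_j$. Then $i$ and $j$ never share a cycle. Apart from this pair, the basis is orthonormal for $\langle\cdot,\cdot\rangle$.

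Put $J_k=U_{k,0}J$. In Theorem 5, once $e_i$ or $e_j$ has been probed, $J_k$ is the line in $J$ orthogonal to the one probed last. Indeed, these two lines are not perpendicular, because $\theta\ne0$.

Discard cycle 0 and, in Theorem 5, the cycles up to the first occurrence of $j$. In each remaining fresh cycle select one basis vector probed for the first time. Number these cycles consecutively and divide them into four classes modulo 4.

Call one class *working*. In Theorem 4 choose it so that $\sum t_k^2$ diverges over it; in Theorem 5 choose any class and put $t_k=t$. For a working cycle $k$, let $u_k$ be its selected vector, $k'$ the next fresh cycle, and $u_k'$ the vector selected in $k'$. The vectors of the other two classes are called *seats* and *step vectors*, respectively.

Let $V_k$ be the linear span of $J_k$ and of those seats and vectors $u_l,u_l'$ which are not probed before cycle $k$.

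*Second, we move a vector out of the way of the probes.* We shall choose $c_k\ge0$ for the working cycles, with $\sum c_k^2\le\frac1{16}$. Let $p_0$ be a seat. In certain working cycles, called *active*, put

$$p_{k+1}=p_k-\tfrac12\langle p_k,w_k\rangle w_k,\qquad|w_k|=1,\quad\langle p_k,w_k\rangle=-\tau_kc_k,\quad0<\tau_k\le t_k. \tag{11}$$

In all other cycles put $p_{k+1}=p_k$. In (11) the squared norm drops by $\frac34\tau_k^2c_k^2$, so always $\frac12\le|p_k|\le1$.

By choosing $w_k$ in a given plane through $p_k$, we can turn $p_k$ in that plane in either sense. The angle is at least $\tau_kc_k/4$, depends continuously on $\tau_k$, and tends to zero with it. Hence an exact right angle can be turned within any interval of cycles on which $\sum t_kc_k\ge2\pi$.

We arrange the following two properties.

(i) $p_k\perp D_k$ for all $k$.

(ii) For active $k$, the vector $w_k$ is a combination of seats and a vector of $J$, belongs to $V_{k-1}$, and is orthogonal to $D_{k-1}$ and $D_k$.

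In Theorem 4 the $t_k$ of the working cycles are not square summable, so we can choose the $c_k$ with $\sum t_kc_k=\infty$. Cut the cycles into consecutive intervals $T_1,T_2,\dots$, each with $\sum t_kc_k\ge2\pi$. Take distinct seats $q_0=p_0,q_1,\dots$ such that $q_n$ is first probed after $T_{n+1}$. During $T_n$ turn from the direction $q_{n-1}$ to the direction $q_n$.

In Theorem 5, the line $J_k$ changes at most once during a stretch without $i$. Hence there are a unit vector $q\in J$ and arbitrarily long, arbitrarily late intervals on which $J_k=\mathbb Rq$ and $q\perp D_k$. Choose successive disjoint intervals $T_n$ of this kind, with $2m_n$ working cycles after the first cycle of $T_n$. Put $c_k=2\pi/(tm_n)$ in those cycles and $c_k=0$ in the others. If $m_n$ grows fast enough, then $\sum c_k^2\le\frac1{16}$. Choose the seats $q_n$ as before. Turn from $q_{n-1}$ to $q$ in the first $m_n$ of these cycles, and from $q$ to $q_n$ in the rest.

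In both cases (i) and (ii) hold. In the second case, moreover,

$$\langle p_k,q\rangle=0\ \text{ infinitely often},\qquad\langle p_k,q\rangle\ge\tfrac12\ \text{ infinitely often}. \tag{12}$$

*Third, we define the steps.* Each active cycle $k$ forms a *double stage* with cycle $k-1$. Every other cycle is a *single stage*. Give the $n$th stage its own step vector $z_n$, first probed after that stage. With positive numbers $\sigma_n$ to be fixed later, let the stage lead from $\xi_n$ to $\xi_{n+1}$, where

$$\xi_n=\sum_{l\ge n}\sigma_lz_l.$$

In a single stage the step is $-\sigma_nz_n$. In a double stage take $0<\kappa_n\le\frac12$, also to be fixed later, and put

$$b'=w_k+\sqrt{1-\kappa_n^2}\,u_k'+\kappa_nz_n,\qquad b=b'+\tau_ku_k,$$

$$s_k=-\sigma_n\kappa_n\,b/|b|^2,\qquad s_{k-1}=-\sigma_nz_n-s_k. \tag{13}$$

The two steps in (13) are orthogonal. Consequently $x_{l+1}\perp s_l$ for every $l$, which is the statement about line searches.

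In a cycle which is not active, $s_k\perp D_k$ and $Q_k=I-R_k-P_k$. In an active cycle, $b'\perp D_k$ and $|b'|^2=2$. Therefore $\gamma_k\le\tau_k\le t_k$ and

$$Q_k=I-R_k-\tfrac12\,b'\otimes b'. \tag{14}$$

The projections $Q_k$ do not depend on the $\sigma_n$.

*Fourth, we find an error which the steps never detect.* Put $v_0=p_0+\sum c_lu_l$ and $v_k=W_kv_0$. We claim that $v_k\perp s_k$, and that

$$v_k=p_k+\sum_{l\ge k}c_lu_l+(\text{a combination of the }z_n,\ u_l'\text{ of completed double stages}). \tag{15}$$

A vector of the form (15) is orthogonal to the current $z_n$. In a double stage with active cycle $k$, its product with $b$ is $\langle p_k,w_k\rangle+\tau_kc_k=0$. Thus it is orthogonal to the current step. In a cycle which is not active it follows that $v_{k+1}=(I-R_k)v_k$, and (15) persists by (i). In an active cycle (14) subtracts in addition $\frac12\langle p_k,w_k\rangle b'$, and (15) persists by (11).

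*Fifth, we show that the steps lie in the range of $W_k$.* We claim that

$$V_k\subset\operatorname{ran}W_k,\quad\text{unless } l\le k\le l' \text{ for an active } l. \tag{16}$$

This is clear for $k=0$. In a single stage $V_k\perp s_k$, so $Q_kV_k=(I-R_k)V_k=V_{k+1}$. It remains to pass from $l-1$ to $l'+1$ for an active $l$; the intervals $[l-1,l']$ are disjoint.

Let $\varphi\in V_{l'+1}$. Choose $\varphi_0\in V_{l-1}$ with the same component in $J^\perp$ and with $U_{l'+1,l-1}\varphi_0=\varphi$. Add a multiple of $u_l'$ to obtain $\varphi_1\in V_{l-1}$ with $\varphi_1\perp b$.

Since $\varphi_1\perp u_l$, also $\varphi_1\perp b'$. Both relations survive $I-R_{l-1}$, because $b,b'\perp D_{l-1}$. All images of $\varphi_1$ under the probes are orthogonal to the step vectors. Hence in cycles $l-1,\dots,l'$ each $Q_k$ acts on the current image as $I-R_k$. Cycle $l'$ removes the added multiple of $u_l'$, and the result is $\varphi$. This proves (16).

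The vectors $z_n$ and $\xi_{n+1}$ are fixed by all $Q_k$ preceding stage $n$. In a double stage, (16) and (ii) give $b$ a preimage under $W_{k-1}$ of norm at most $K_n$, where $K_n$ depends on the earlier $\kappa$'s but not on $\kappa_n$. Since $Q_{k-1}$ fixes $b$ and $\xi_{n+1}$, the same preimages serve under $W_k$.

For each cycle $l$ of stage $n$ we thus obtain from (13) vectors $\zeta_l,\eta_l$ with $W_l\zeta_l=s_l$, $W_l\eta_l=x_{l+1}$ and

$$\frac{|\zeta_l|}{|s_l|}\le2+2K_n,\qquad\frac{|\eta_l|}{|s_l|}\le2\kappa_nK_n+\frac{2|\xi_{n+1}|}{\kappa_n\sigma_n}. \tag{17}$$

For a single stage read $K_n=0$ and $\kappa_n=1$.

*Sixth, we construct $E_0$.* Put $\rho_k=W_k^*s_k$, $\bar\zeta_k=\zeta_k/\langle\zeta_k,\rho_k\rangle$ and

$$\Phi_k(\eta)=\bar\zeta_k\otimes\eta+\eta\otimes\bar\zeta_k-\langle\eta,\rho_k\rangle\,\bar\zeta_k\otimes\bar\zeta_k. \tag{18}$$

This operator is self-adjoint and maps $\rho_k$ to $\eta$. Since $W_{k+1}\zeta_k=0$, we have $W_m\Phi_k(\eta)W_m^*=0$ for $m>k$.

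For given $l$, start from $F=\Phi_l(-\eta_l)$. For $k=l-1,\dots,0$ in turn, replace $F$ by $F-\Phi_k(F\rho_k)$. Each replacement makes $F\rho_k$ vanish and leaves $W_mFW_m^*$ unchanged for $m>k$. The result $F_l$ has rank at most $l+2$ and satisfies

$$W_kF_lW_k^*s_k=\begin{cases}-x_{l+1},&k=l,\\0,&k\ne l,\end{cases}\qquad W_kF_lW_k^*=0\quad(k>l). \tag{19}$$

By (17) and (18), $\|F_l\|\le C_l|\eta_l|/|s_l|$, where $C_l$ depends only on $l$ and on the $K$'s up to the stage of $l$. Choose the $\kappa_n$ of the double stages small enough, one after another, and then let $\sigma_n$ decrease fast enough. By (17), the norms $\|F_l\|$ fall below any prescribed positive sequence. We may also ensure that $|x_k|\le2|s_k|$ and that $x_0$ is as small as we please.

For $\lambda>0$ put

$$E_0=\lambda\,v_0\otimes v_0+\sum_lF_l.$$

With $\lambda$ and the $\|F_l\|$ small, the bounds on the ranks make this an arbitrarily good start. By (19) and $v_k\perp s_k$, condition (10) holds. Moreover $\|E_k-\lambda v_k\otimes v_k\|\le\sum_{l\ge k}\|F_l\|\to0$. Hence, in norm,

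$$B_kA=I-\frac{\lambda}{1+\lambda|v_k|^2}\,v_k\otimes v_k+o(1).$$

Since $|v_k|\ge|p_k|\ge\frac12$, Theorem 4 follows. In Theorem 5 we have $\langle v_k,q\rangle=\langle p_k,q\rangle$, so by (12) the numbers $\langle B_kAq,q\rangle$ have no limit, q.e.d.

The step is the cause of the failure in Theorem 4. If it is left out of the update, then $E_k=U_{k,0}E_0U_{k,0}^*$, which tends to zero in norm for $A=I$, every complete schedule and every compact $E_0$.

Combining Theorems 2 and 5, and Theorems 3 and 4, gives two exact criteria.

*Corollary.* (a) A two-pointer schedule gives $B_k\to A^{-1}$ strongly, for every $f$ as in Chapter 2 and every local joint run with compact $E_0$, if and only if every index returns with bounded gaps. The same holds with "weakly" in place of "strongly". The ruler schedule has this property, and the dyadic schedule does not.

(b) Take $f(x)=\frac12x^Tx$, the dyadic schedule and $0<t_k\le\frac12$. All local joint runs with Hilbert–Schmidt $E_0$ and $\gamma_k\le t_k$ satisfy $\|B_k-I\|\to0$ if and only if $\sum t_k^2<\infty$.

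The convergence of the operators asserted in Theorem 4 of [1] is therefore false in infinite dimensions. Superlinear convergence of the iterates remains true under the assumptions of Theorem 2.

## 6. The dual update

Apply (2) and (3) to $B^{-1}$, with $d_i$ and $y_i$ exchanged. On quadratics this is the block BFGS update, and for $N=1$ it is the BFGS update. Theorems 1–5 and the Corollary hold for it with $E=BA-I$, and with BFGS in place of DFP in Theorem 3(c).

Theorem 1 follows by exchanging $A$ with $A^{-1}$. The identities (4) become

$$r_k=-(I+E_k)^{-1}s_k,\qquad r_{k+1}=(I+E_k)^{-1}E_ks_k+\omega_k.$$

The new factors are bounded, boundedly invertible and commute with $E_k$. Only constants change in Chapters 3 and 4.

Condition (10) becomes $W_kE_0W_k^*x_k=-x_{k+1}$. We keep the same steps. By (13) and (15), $v_k\perp x_k$. In (18) we take $\rho_k=W_k^*x_k$, for which $\langle\zeta_k,\rho_k\rangle=-|s_k|^2$ and $|\rho_k|\le2|s_k|$. The construction then gives (19) with $x_k$ in place of $s_k$, and $B_kA=I+\lambda v_k\otimes v_k+o(1)$. The conclusions follow as before.

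## Summary

The quasi-Newtonian method of Frey and Turi updates its operator jointly along its own step and along directions sweeping a basis of a Hilbert space. The step can prevent convergence to the inverse Hessian. No prescribed sweep of an orthonormal basis guarantees convergence in norm, and with their dyadic sweep even a weak limit may fail to exist for a quadratic functional.

For two-pointer sweeps and local runs with Lipschitz Hessian, compact initial error and uniformly independent directions, strong convergence is guaranteed exactly when each basis vector returns with bounded gaps. For local runs with Hilbert–Schmidt initial error, splitting the update and using the triangular sweep gives convergence in norm. The same argument extends the theorem of Ge and Powell to Hilbert space for such errors.
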